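\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{On the Convergence Rate of Cocktail Algorithms for Computing
Bayesian D-optimal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove grid-independent convergence rates for cocktail algorithms, which compute Bayesian D-optimal designs by vertex direction steps, mass exchanges and multiplicative steps.  The model is assumed smooth, the optimal design nondegenerate, and the grid equispaced and sufficiently fine.  With one covariate and a sparse starting design, the algorithm of Yu (2011), modified to discard emptied support points at once, meets the usual stopping rule with tolerance $\epsilon$ in $O(\log^{s+1}(1/\epsilon))$ iterations, where $s$ is the number of interior support points of the optimal design.  An example with $s=1$ needs order $\log^2(1/\epsilon)$ iterations, with or without the modification.  Exchanging mass with the local maxima of the sensitivity function reduces the count to $O(\log(1/\epsilon))$.  With any number of covariates, this second algorithm converges geometrically until the error is of the order of the squared grid spacing.
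\end{abstract}

\section{Introduction}
Bayesian D-optimal designs (Chaloner and Larntz 1989) are usually computed on a grid, and fine grids are hard for simple algorithms.  Neighboring grid points carry nearly the same information, so the criterion is nearly flat in many directions.  The multiplicative algorithm (Silvey, Titterington and Torsney 1978; Dette, Pepelyshev and Zhigljavsky 2008) shows the difficulty well.  Yu (2010) proves that it is monotonic for the Bayesian criterion, but finds in a logistic example that it is slow to separate adjacent points.  As a remedy he suggests a Bayesian version of his cocktail algorithm (Yu 2011).  That algorithm combines the multiplicative step with a vertex direction step (Fedorov 1972) and with mass exchanges (B\"{o}hning 1986) between neighboring support points.

The cocktail algorithm and its relatives (Harman, Filov\'{a} and Richt\'{a}rik 2020) are fast in practice, but to our knowledge no rate faster than $O(1/t)$ has been proved for them uniformly in the grid.  For local D-optimality, the multiplicative algorithm has error bounds of order $1/t$ that grow logarithmically with the grid size (Cohen, Cousins, Lee and Yang 2019; Zhao 2022; Chu and Li 2026).  Vertex direction methods with away steps converge geometrically, with constants that depend on the candidate set (Ahipa\c{s}ao\u{g}lu, Sun and Todd 2008).  On continuous regions, geometric rates are known for methods that re-optimize all weights after each insertion (Pieper and Walter 2021; Flinth, de Gournay and Weiss 2021; see Hnatiuk and Walter 2025 for inexact versions), and for methods that move support points along the gradient (Chizat 2022).  The cocktail algorithm does neither.

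We show that, for nondegenerate problems with one covariate, a cocktail algorithm needs only polylogarithmically many iterations in $1/\epsilon$, however fine the grid.  Our version differs from that of Yu (2011) in one detail: an old support point is discarded as soon as it is emptied.  If each observation has information of rank one and the optimal design is minimally supported, as many locally D-optimal designs are, the error falls geometrically to the order of the squared grid spacing.  For Bayesian designs this can fail.  Moving a support point by $\xi$ disturbs the sensitivity function at the other support points by order $\xi$, whereas a misplacement by $\xi$ raises a peak of height only $\xi^2$.  The vertex direction step may therefore overlook the misplaced point for order $\log(1/\xi)$ iterations after each move.  We give an example where this happens at every scale, and a change to the exchange step that prevents it.

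The proofs use the minorization inequality of Yu (2010) and an error bound obtained by interpolation, which holds uniformly over candidate sets.  We also use induction on the number of support points being relocated.  This device comes from the study of products of projections taken in arbitrary order (Dye, Khamsi and Reich 1991; G\"{u}nt\"{u}rk and Thao 2019).

Section~2 gives the algorithms, the results and some examples.  Section~3 proves the upper bounds for the first algorithm, Section~4 proves the lower bound, and Section~5 treats the second algorithm.

\section{Theoretical Results and Illustration}
Let $\X=[-1,1]^p$, and let $\X_n=\{-1+ih:\ i=0,\ldots,n\}^p$ be the grid with spacing $h=2/n$.  A design $w$ is a probability measure on $\X$, and $w(x)$ is its weight at $x$.  Let $A(x,\theta)$ be the $m\times m$ nonnegative definite information matrix of one observation at $x$, and let the prior $\pi$ have compact support $\Theta$.  Put $M(w,\theta)=\int A(x,\theta)\dd w(x)$.  The criterion and the sensitivity function are
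$$\phi(w)=\int \log\det M(w,\theta)\dd\pi(\theta),\qquad
d(x,w)=\int \tr\left(M^{-1}(w,\theta)A(x,\theta)\right)\dd\pi(\theta).$$
Note that $\int d(x,w)\dd w(x)=m$.

We assume throughout that $A$ and its first two derivatives in $x$ are continuous on $\X\times\Theta$.  We also assume that $M(w,\theta)$ is nonsingular for all $\theta\in\Theta$ whenever $\phi(w)$ is finite.  The latter is automatic when $\Theta$ is finite, and for generalized linear models with a positive weight function.

Write $\phi^*$ and $\phi_n^*$ for the maxima of $\phi$ over designs on $\X$ and on $\X_n$.  The usual stopping rule is
\begin{equation}
\label{stop}
\max_{x\in\X_n} d(x,w)\leq m+\epsilon.
\end{equation}
By concavity it implies $\phi_n^*-\phi(w)\leq\epsilon$.  To {\it exchange} two points means to divide their total weight between them so as to maximize $\phi$, with all other weights fixed.  Ties may be broken arbitrarily everywhere.

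\medskip
\noindent {\bf Algorithm~I} ($p=1$).  Iteration $t$ turns $w=w^{(t)}$ into $w^{(t+1)}$ in three steps.
\begin{description}
\item[(a)] Find $\hat{x}\in\X_n$ maximizing $d(x,w)$.  Replace $w$ by the best design of the form $(1-\alpha)w+\alpha\delta_{\hat{x}}$, $0\leq\alpha\leq 1$.
\item[(b)] List $\hat{x}$ and the support points in increasing order.  Going from left to right, exchange each entry after the first with its left neighbor in the list.  An entry other than $\hat{x}$ is struck from the list as soon as its weight is zero.
\item[(c)] Replace each weight $w(x)$ by $w(x)d(x,w)/m$.
\end{description}
Yu (2011) keeps emptied points on the list until step (b) ends.  We call this the {\it fixed-list version}.

Two nondegeneracy conditions are used.  The first is of the kind assumed by Pieper and Walter (2021) and Flinth et al.\ (2021).
\begin{description}
\item[Condition A.] Some optimal design $w^*$ on $\X$ has finite support $z_1,\ldots,z_r$, and $d^*(x)\equiv d(x,w^*)<m$ at all other points.  At each $z_j$, the partial derivative of $d^*$ is nonzero in every coordinate that equals $\pm1$, and the Hessian in the remaining (free) coordinates is negative definite.  The functions $A(z_j,\cdot)$ are linearly independent on $\Theta$.
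\item[Condition B] ($p=1$){\bf .} The functions $A(z_j,\cdot)$ remain linearly independent when the derivatives $\partial A(z_j,\cdot)/\partial x$ at the interior points $z_j$ are added to them.
\end{description}

All runs start from a design on $\X_n$ with $\phi(w^{(0)})\geq\phi_0>-\infty$.  For Algorithm~I the starting design has at most $N_0$ support points.  The letters $c$, $C$ and $n_0$ denote positive constants that depend only on $A$, $\pi$, $\phi_0$ and, for Algorithm~I, $N_0$.  In particular they do not depend on $n$.  The values of $c$ and $C$ may change from line to line.

\begin{theorem}
\label{thm1}
Let $p=1$, assume Conditions A and B, and let $s$ be the number of $z_j$ in $(-1,1)$.  For $n\geq n_0$ and $0<\epsilon<1/2$, at most $C\log^{s+1}(1/\epsilon)$ iterates of Algorithm~I violate (\ref{stop}).  Consequently
$$\phi_n^*-\phi\left(w^{(t)}\right)\leq C\exp\left(-c\,t^{1/(s+1)}\right).$$
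\end{theorem}

For minimally supported designs we obtain a geometric rate, without Condition~B, up to an error of order $h^2$.  This is the order of the loss to be expected from using a grid.

\begin{theorem}
\label{thm2}
Let $p=1$ and assume Condition A with $r=m$.  Suppose $A(x,\theta)=q(x,\theta)q(x,\theta)^\top$, where the vector $q$ and $\partial q/\partial x$ are continuous.  For $n\geq n_0$, Algorithm~I satisfies
$$\phi^*-\phi\left(w^{(t)}\right)\leq C\left(e^{-ct}+h^2\right).$$
\end{theorem}

Theorem~\ref{thm2} covers polynomial regression of degree $m-1\geq 1$.  There $m-d^*(x)$ is a positive multiple of $(1-x^2)P_{m-1}'(x)^2$, with $P_{m-1}$ the Legendre polynomial (Guest 1958), so Condition~A holds.  As for Condition~B, take the logistic model
$$A(x,\theta)=\nu(\theta_1+\theta_2x)\,(1,x)^\top(1,x),\qquad \nu(\eta)=e^\eta/(1+e^\eta)^2,$$
and suppose $\Theta$ contains a segment on which $\theta_1$ varies and $\theta_2\neq0$ is fixed.  The upper left entries of $A(z_j,\cdot)$ and $\partial A(z_j,\cdot)/\partial x$ are meromorphic in $\theta_1$.  They have poles of orders two and three with real part $-\theta_2z_j$, where the entries for other $j$ are regular.  Hence Condition~B holds.

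The assumption $r=m$ cannot be dropped from Theorem~\ref{thm2}.  Let $m=p=1$, and let the prior be uniform on eight parameter values, labeled by the vectors $\theta\in\{-1,1\}^3$.  With $\tau=1/10$, put
\begin{equation}
\label{ex}
\begin{split}
A(x,\theta)&=a(x)+\theta^\top b(x),\qquad a(x)=1-x^2+x^4,\\
b(x)&=\tau\left(1+\tfrac32x-\tfrac32x^2,\ -1+\tfrac12x+\tfrac32x^2-x^3,\ x-x^3\right)^\top.
\end{split}
\end{equation}
Since $a\geq3/4$ and $|\theta^\top b|\leq 4\tau$, the function $A$ is positive.  It is the information in a normal regression model whose mean has derivative $\sqrt{A}$ in the parameter at these eight values.  The design $w^*$ with equal weights on $-1,0,1$ has $M(w^*,\theta)\equiv1$ and $d^*=a$, so it is optimal.  The vectors $b(-1),b(0),b(1)$ are affinely independent and have third coordinate zero, whereas $b'(0)$ has third coordinate $\tau$.  Thus Conditions A and B hold, with $s=1$.

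\begin{theorem}
\label{thm3}
For the model (\ref{ex}) there is $\xi_0>0$ with the following property.  Let $\epsilon$ be sufficiently small, let $n\geq1/\epsilon$ be even, and start from equal weights on $-1$, $1$ and a grid point in $[\xi_0/2,\xi_0]$.  Then Algorithm~I needs at least $c\log^2(1/\epsilon)$ iterations to satisfy (\ref{stop}).  So does its fixed-list version.
\end{theorem}

The exponent in Theorem~\ref{thm1} is therefore best possible for $s=1$.  The extra logarithm arises because only one candidate point is offered per iteration.  Following an idea used by Wang (2007) for mixture likelihoods, we offer several local maxima at once.  Define
$$\chi(w)=\int (d(x,w)-m)^2\dd w(x).$$
Call $x\in\X_n$ a {\it peak} of $w$ if $d(x,w)\geq m-\chi(w)^{1/4}$ and $d(x,w)\geq d(y,w)$ for all $y\in\X_n$ with $|y-x|=h$.  The point $\hat{x}$ is always a peak, and all peaks can be read off from the values computed in step (a).

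\medskip
\noindent {\bf Algorithm~II} (any $p$).  Proceed as in Algorithm~I, with (b) replaced by the following.
\begin{description}
\item[(b$'$)] Take the support points that are not peaks of $w^{(t)}$, in any order.  Exchange each of them once with the nearest peak of $w^{(t)}$.
\end{description}

\begin{theorem}
\label{thm4}
Assume Condition A.  For $n\geq n_0$, Algorithm~II satisfies
$$\phi^*-\phi\left(w^{(t)}\right)\leq C\left(e^{-ct}+h^2\right).$$
If $p=1$ and Condition B also holds, then $\phi_n^*-\phi(w^{(t)})\leq Ce^{-ct}$, and for $0<\epsilon<1/2$ every iterate with $t\geq C\log(1/\epsilon)$ satisfies (\ref{stop}).
\end{theorem}

An iteration of either algorithm evaluates $d$ on the whole grid once.  The remaining work is one multiplicative step and about one line search per support point.

\section{Convergence Rate of Algorithm~I}
This section proves Theorems~\ref{thm1} and \ref{thm2}.  We begin with estimates that hold for every $p$ under Condition~A.

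Regard $A(x)$ and $M(w)$ as functions of $\theta$, with inner product $\langle B,B'\rangle=\int\tr(BB')\dd\pi$ and norm $\|\cdot\|$.  Since $\phi$ is upper semicontinuous, the set $\LL=\{w:\ \phi(w)\geq\phi_0\}$ is weakly compact.  Hence the eigenvalues of $M(w,\theta)$ lie in $[c,C]$ on $\LL\times\Theta$, and
\begin{equation}
\label{lip}
\|d(\cdot,v)-d(\cdot,w)\|_{C^2(\X)}\leq C\|M(v)-M(w)\|,\qquad v,w\in\LL.
\end{equation}
For $w\in\LL$, Taylor's formula for $\log\det$ gives
\begin{equation}
\label{taylor}
\begin{split}
&\phi(v)=\phi(w)+\int (d(x,w)-m)\dd v(x)-R(v,w),\\
&c\|M(v)-M(w)\|^2\leq R(v,w)\leq C\|M(v)-M(w)\|^2.
\end{split}
\end{equation}
The lower bound holds for every design $v$, and the upper bound holds if $v\in\LL$ or $v\geq w/2$.

Let $I_j$ be the intersection of $\X$ with a closed cube of half-width $\rho$ centered at $z_j$.  We call $I_j$ a {\it cluster}.  Fix $\rho$ so small that the distances between clusters exceed their diameters, that $I_j$ meets only those faces of $\X$ which contain $z_j$, and that the conditions on the derivatives of $d^*$ hold throughout $I_j$.  Under Condition~B, one more smallness requirement appears in the proof of Lemma~\ref{lem2}.

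Put $g(w)=\phi^*-\phi(w)$.  Condition~A gives $m-d^*(x)\geq c\min_j|x-z_j|^2$.  For $w\in\LL$ we therefore have
\begin{equation}
\label{growth}
\int\min_j|x-z_j|^2\dd w+\|M(w)-M(w^*)\|^2+\chi(w)+\sum_j\left(w(I_j)-w^*(z_j)\right)^2\leq Cg(w).
\end{equation}
Indeed, (\ref{taylor}) at $w^*$ bounds the first two terms, (\ref{lip}) then bounds the third, and the independence of the $A(z_j)$ bounds the fourth.

Let $\NN=\{w\in\LL:\ g(w)\leq\epsilon_0\}$, where $\epsilon_0\leq 1$ is a small constant.  By (\ref{lip}) and (\ref{growth}), each $w\in\NN$ and its sensitivity function $f=d(\cdot,w)$ have the following properties.
\begin{description}
\item[(P1)] We have $w(I_j)\geq c$ for all $j$, and $f\leq m-c$ outside the clusters.  In particular, the weight outside the clusters is at most $C\chi(w)$.
\item[(P2)] On $I_j$, the function $f$ increases at rate at least $c$ toward each facet of $\X$ that contains $z_j$.  Its Hessian in the free coordinates has eigenvalues at most $-c$.
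\item[(P3)] The maximizer $\hat{z}_j$ of $f$ on $I_j$ lies on the same faces as $z_j$, and the free partial derivatives vanish there.  Moreover $f(\hat{z}_j)-f(x)\geq c|x-\hat{z}_j|^2$ on $I_j$.
\end{description}
When $p=1$, write $f[x,y]=(f(y)-f(x))/(y-x)$ and $f[x,x]=f'(x)$.  By (P2), on an interior cluster $f[x,y]$ decreases in each argument at a rate between $c$ and $C$.  On an endpoint cluster $f$ is monotone, with $|f'|\geq c$.

Lemma~\ref{lem1} bounds the size of a step by its gain.

\begin{lemma}
\label{lem1}
Let $w\in\LL$ be a design on $\X_n$.  Let $w'$ result from step (a), an exchange, or step (c), and put $\gamma=\phi(w')-\phi(w)$.  Then $\|M(w')-M(w)\|^2\leq C\gamma$.  For step (a), $(\max_{\X_n}d(\cdot,w)-m)^2\leq C\gamma$.  For step (c), $\chi(w)+\chi(w')\leq C\gamma$.
\end{lemma}

\begin{proof}
After an exact line search we have $\int(d(x,w')-m)\dd w\leq0$, so $\gamma\geq R(w,w')$.  This proves the first claim for step (a) and for exchanges.  Put $E=\max_{\X_n}d(\cdot,w)-m\in[0,C]$.  By (\ref{taylor}), step (a) gains at least $\alpha E-C\alpha^2$ for every $\alpha\in[0,1/2]$, and hence at least $cE^2$.

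For step (c) we use the inequality
$$\phi(w')-\phi(w)\geq\sum_{x\in\supp w} w(x)d(x,w)\log\frac{w'(x)}{w(x)},$$
where terms with $d(x,w)=0$ are omitted (Yu 2010, proof of Theorem~1).  With $u=d(\cdot,w)/m$, the right side is $m\int(u\log u-u+1)\dd w$.  Since $u$ is bounded, this is at least $c\chi(w)$.  Next, $\|M(w')-M(w)\|\leq C\int|u-1|\dd w\leq C\chi(w)^{1/2}$.  Finally, $w'\leq Cw$ and (\ref{lip}) give $\chi(w')\leq C\chi(w)$.
\end{proof}

Both algorithms are thus monotonic.  Write $G_t=\phi(w^{(t+1)})-\phi(w^{(t)})$.  Since $g(w)\leq\max_{\X_n}d(\cdot,w)-m+Ch$, Lemma~\ref{lem1} gives $G_t\geq c\epsilon_0^2$ when $w^{(t)}\notin\NN$ and $n\geq n_0$.  Hence there is a constant $t_0$ such that all designs visited from iteration $t_0$ on lie in $\NN$.  From then on $\hat{x}$ lies in a cluster, because $d(\hat{x},w^{(t)})\geq m$.

Lemma~\ref{lem2} is the error bound.  Its constant does not depend on the set $Y$.

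\begin{lemma}
\label{lem2}
Let $p=1$ and assume Conditions A and B.  Let $w\in\NN$ be supported in a finite set $Y\subset\X$, and put $f=d(\cdot,w)$.  Suppose that $\chi(w)\leq\delta^2$ and that
\begin{equation}
\label{slope}
f(y)-f(x)\leq\delta|y-x|
\end{equation}
whenever $x\in\supp w$ and $y\in Y$ lie in the same cluster.  Then $\phi(v)-\phi(w)\leq C\delta^2$ for every design $v$ on $Y$.
\end{lemma}

\begin{proof}
We may assume that $\delta$ is small, since $\phi(v)-\phi(w)\leq\epsilon_0$.  By (P1), each $I_j$ contains a support point $x_j$ with $|f(x_j)-m|\leq C\delta$.  If $I_j$ is interior, let $y_j$ be the next point of $Y\cap I_j$ to the right of $x_j$ when $f'(x_j)\geq0$, and to the left otherwise, provided such a point exists.

We seek a function $\psi(x)=\langle B,A(x)\rangle$ such that $\psi(x_j)=f(x_j)-m$ for all $j$.  Whenever $y_j$ exists, we also require $\psi[x_j,y_j]$ to be the point of $[-\delta,\delta]$ nearest to $f[x_j,y_j]$.  As $\rho\to0$, the elements $A(x_j)$ and $A[x_j,y_j]$ tend uniformly to those in Condition~B.  For small $\rho$ their Gram matrix therefore has a uniformly bounded inverse.  So there is a solution with $\|B\|\leq C\delta$, and $\|\psi\|_{C^2}\leq C_1\delta$ for a constant $C_1$.

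Put $F=f-\psi$, so that $F(x_j)=m$.  As $\delta$ is small, $F$ inherits (P2), and $F<m$ outside the clusters.  We claim that
\begin{equation}
\label{kkt}
F\leq m+C\delta^2\ \text{ on } Y\cap I_j,\qquad F\geq m-C\delta^2\ \text{ on } I_j\cap\supp w.
\end{equation}
On an endpoint cluster, (\ref{slope}) forces every support point to be the point of $Y\cap I_j$ nearest to the endpoint, and (\ref{kkt}) follows.  On an interior cluster we distinguish two cases, using a large constant $K>C_1+1$.

Suppose $|f'(x_j)|\leq K\delta$.  Then $|F'(x_j)|\leq C\delta$, and strong concavity gives $F\leq m+C\delta^2$ on $I_j$.  Any other support point $x\in I_j$ has $|f[x_j,x]|\leq\delta$ by (\ref{slope}).  Hence $|x-x_j|\leq C\delta$ and $F(x)\geq m-C\delta^2$.

Suppose $f'(x_j)>K\delta$; the opposite sign is symmetric.  Then $F'(x_j)>0$, so $F\leq m$ in $I_j$ to the left of $x_j$.  By (\ref{slope}) there is no support point there.  If $y_j$ does not exist, we are done.  Otherwise (\ref{slope}) gives $f[x_j,y_j]\leq\delta$, so $F(y_j)\leq m$, and by concavity $F\leq m$ to the right of $y_j$.

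Now let $x\in I_j$ be a support point with $x\geq y_j$.  Then $f[x_j,y_j]\geq f[x_j,x]\geq-\delta$, so $F(y_j)=m$.  If $x>y_j$, then also $f[y_j,x]\geq-\delta$, and
$$c(x-x_j)\leq f[x_j,y_j]-f[y_j,x]\leq2\delta.$$
This gives $f'(x_j)\leq f[x_j,y_j]+C(x-x_j)\leq C_2\delta$, with $C_2$ independent of $K$.  Taking $K>C_2$, we conclude that $x=y_j$.  This proves (\ref{kkt}).

The weight of $w$ outside the clusters is at most $C\delta^2$.  Hence (\ref{kkt}) gives $\int F\dd(v-w)\leq C\delta^2$, and (\ref{taylor}) yields
\[\phi(v)-\phi(w)\leq C\delta^2+\langle B,M(v)-M(w)\rangle-c\|M(v)-M(w)\|^2\leq C\delta^2.\qedhere\]
\end{proof}

On an equispaced grid, it is enough to check (\ref{slope}) against the best grid point.

\begin{lemma}
\label{lem3}
Let $p=1$, $w\in\NN$ and $f=d(\cdot,w)$.  Let $\hat{y}$ maximize $f$ on $\X_n\cap I_j$, and let $x\in\X_n\cap I_j$ satisfy $f(\hat{y})-f(x)\leq\delta|\hat{y}-x|$, where $\delta\geq 0$.  Then $f(y)-f(x)\leq C\delta|y-x|$ for all $y\in\X_n\cap I_j$.
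\end{lemma}

\begin{proof}
The claim is immediate if $|\hat{y}-x|\leq h$.  By symmetry, suppose $x\leq\hat{y}-2h$.  On an endpoint cluster this forces $\delta\geq c$, and the claim holds because $f$ is Lipschitz.  On an interior cluster,
$$0\leq f[\hat{y}-h,\hat{y}]\leq f[x,\hat{y}]-c(\hat{y}-h-x)\leq\delta-c(\hat{y}-x)/2.$$
Thus $\hat{y}-x\leq C\delta$, so $0\leq f'(x)\leq C\delta$.  The claim follows by concavity.
\end{proof}

Lemma~\ref{lem4} describes what step (b) achieves.

\begin{lemma}
\label{lem4}
Assume Condition A, and consider an iteration $t\geq t_0$ of Algorithm~I.
\begin{description}
\item[(i)] The design $w^{(t)}$ has at most $C$ support points.  Any two designs $u,u'$ visited in the iteration satisfy $\|M(u)-M(u')\|\leq CG_t^{1/2}$.
\item[(ii)] Let $x\in\supp w^{(t+1)}$ and $y\in\supp w^{(t+1)}\cup\{\hat{x}\}$ lie in the same cluster.  Then $d(x,u)\geq d(y,u)$ for some design $u$ visited in the iteration.  Hence $d(y,u')-d(x,u')\leq CG_t^{1/2}|y-x|$ for every visited $u'$.
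\end{description}
\end{lemma}

\begin{proof}
We use the optimality condition for an exchange: if a point ends the exchange with positive weight, its sensitivity is then at least that of its partner.

(i)  Suppose that the support grows in an iteration from $t_0$ on.  Then no entry is struck.  So the exchanges are between consecutive entries, and each exchange that does not involve $\hat{x}$ ends with equal sensitivities.  Such an exchange cannot take place within an endpoint cluster.

Let $x<y<y'$ be consecutive entries in an interior cluster, all different from $\hat{x}$.  After $x$ and $y$ are exchanged, the sensitivity function $f$ has $f[x,y]=0$, and hence $f[y,y']\leq-c(y'-y)$.  The next exchange moves some mass $\mu$ from $y'$ to $y$ and raises $f[y,y']$ to zero.  By (\ref{lip}) the increase is at most $C\mu(y'-y)$, so $\mu\geq c$.  Thus $y'$ began step (b) with weight at least $c$, and there are at most $1/c$ such points.

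It follows that the clusters contain at most $C$ entries whenever the support grows.  Outside the clusters there are never more than $N_0+t_0$ support points.  This bounds the support, and with it the number of steps in an iteration.  The second claim now follows from Lemma~\ref{lem1}.

(ii)  If $x=\hat{x}$ or $x=y$, take $u=w^{(t)}$.  Otherwise, note that neither $x$ nor $y$ is struck.  Hence $x$ is exchanged at some stage with an entry $y'$ that equals $y$ or lies between $x$ and $y$.  Let $u$ be the resulting design.  Since $x$ keeps positive weight, $d(x,u)\geq d(y',u)$.  On the cluster $d(\cdot,u)$ is concave or strictly monotone, so $d(x,u)\geq d(y,u)$.  The last claim follows from (i) and (\ref{lip}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Say that an iteration $t\geq t_0$ {\it refines} $I_j$ if $\hat{x}\in I_j\setminus\supp w^{(t)}$.  This is the only way in which a new support point can appear.  If $\hat{x}$ lies in an endpoint cluster, it is the endpoint.  By Lemma~\ref{lem4}(ii) and (P1), it then becomes and remains the only support point in that cluster.  So at most two iterations refine an endpoint cluster.

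A {\it window} is a finite set $W$ of consecutive iterations $t\geq t_0$, none of which refines an endpoint cluster.  Put $G(W)=\sum_{t\in W}G_t$.  We show by induction on $k\leq s$ that, if at most $k$ clusters are refined in $W$, then
\begin{equation}
\label{count}
\#\left\{t\in W:\ G_t>e^{-\Lambda}G(W)\right\}\leq C(1+\Lambda)^{k+1},\qquad\Lambda\geq0.
\end{equation}

Let $J$ be the set of clusters refined in $W$.  Divide $W$ into successive blocks $W_1,W_2,\ldots$, ending each block at the first iteration by which every member of $J$ has been refined within it.  The last block may be incomplete.  If $J$ is empty, each iteration is a complete block.  Otherwise a block, less its last iteration, refines at most $k-1$ clusters, and the induction hypothesis applies to it.  In both cases
\begin{equation}
\label{block}
\#\left\{t\in W_i:\ G_t>e^{-\Lambda}G(W_i)\right\}\leq C(1+\Lambda)^{k}.
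\end{equation}
Grouping the gains by size, we get
$$\sum_{t\in W_i}G_t^{1/2}\leq CG(W_i)^{1/2}\sum_{l\geq0}e^{-l/2}(2+l)^k\leq CG(W_i)^{1/2}.$$
By Lemma~\ref{lem4}(i) and (\ref{lip}), all sensitivity functions in a block are therefore within $CG(W_i)^{1/2}$ of each other in $C^2$, however long the block is.

Let $W_i$ be complete.  Let $w$ be the design at its end, and $v$ the design at the end of $W$.  Let $Y$ consist of $\supp w$ and all grid points in the members of $J$.  Then $v$ is supported in $Y$.

We check the hypotheses of Lemma~\ref{lem2} with $\delta=CG(W_i)^{1/2}$.  The bound on $\chi(w)$ comes from Lemma~\ref{lem1}.  On a cluster outside $J$, (\ref{slope}) follows from Lemma~\ref{lem4}(ii) for the last iteration of the block.  For $I_j\in J$, let $t$ be the last iteration of the block that refines $I_j$.  Every support point of $w$ in $I_j$ belongs to $\supp w^{(t+1)}$.  So Lemma~\ref{lem4}(ii) with $y=\hat{x}$, followed by Lemma~\ref{lem3}, gives (\ref{slope}) for $d(\cdot,w^{(t)})$.  The $C^2$ bound above transfers it to $d(\cdot,w)$.

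Lemma~\ref{lem2} now gives $\phi(v)-\phi(w)\leq CG(W_i)$.  In terms of $R_i=\sum_{l\geq i}G(W_l)$, this reads $R_{i+1}\leq C(R_i-R_{i+1})$.  Hence $G(W_i)\leq R_i\leq e^{-c(i-1)}G(W)$ for every block.  Only the first $C(1+\Lambda)$ blocks can contribute to (\ref{count}), and (\ref{block}) bounds the contribution of each.  The induction is complete.

By Lemma~\ref{lem1}, an iterate that violates (\ref{stop}) has $G_t>c\epsilon^2$.  Every finite initial part of the run consists of at most $t_0+2$ iterations and at most three windows, each with $G(W)\leq1$.  Taking $k=s$ in (\ref{count}) proves the first claim.  The second follows by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Fix $t\geq t_0$.  Put $g=g(w^{(t)})$ and $\delta^2=G_t+G_{t+1}\leq g$.  Write $w=w^{(t+1)}$ and $f=d(\cdot,w)$, and let $u$ be the design just before step (c) of iteration $t$.  We first show that
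\begin{equation}
\label{flat}
|f(x)-m|\leq C\delta g^{1/2}\quad\text{at all support points $x$ of $w$ in the clusters.}
\end{equation}

Suppose that $x,y\in I_j$ satisfy $|x-z_j|\leq Cg^{1/2}$ and $|f[x,y]|\leq C\delta$.  Then
\begin{equation}
\label{near}
|x-y|\leq Cg^{1/2},\qquad |f(x)-f(y)|\leq C\delta g^{1/2}.
\end{equation}
On an interior cluster this holds because $|f'(x)|\leq Cg^{1/2}$, by (\ref{lip}) and (\ref{growth}).  On an endpoint cluster the supposition forces $\delta\geq c$, and (\ref{near}) is trivial.  By (\ref{growth}), some support point of $w$ lies within $Cg^{1/2}$ of $z_j$.  Lemma~\ref{lem4}(ii) and (\ref{near}) show that all support points in $I_j$ do, and that $f$ varies by at most $C\delta g^{1/2}$ among them.  So it suffices to estimate the $w$-average of $f$ over $I_j$.

For $v\in\{u,w\}$, draw $\theta$ from $\pi$, and then draw an $m$-subset $S$ of $\supp v$ with probability
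$$\frac{\det^2\left(q(x,\theta):\ x\in S\right)}{\det M(v,\theta)}\prod_{x\in S}v(x).$$
These probabilities sum to one by the Cauchy--Binet formula.  Differentiating $\log\det M(v,\theta)$ in $v(x)$ shows that $\Pr(x\in S)=v(x)d(x,v)$.  Hence
$$\ell_j(v)\equiv\int_{I_j}d(x,v)\dd v(x)={\rm E}\,|S\cap I_j|.$$
Since $r=m$, we have $|S\cap I_j|=1$ except in two events.  In the first, $S$ has a point outside the clusters.  This has probability at most $C\delta^2$, by (P1) and Lemma~\ref{lem1}.  In the second, $S$ lies in the clusters but has two points $x,y$ in the same one.  The squared determinant is then at most $C|x-y|^2$, so this event has probability at most $Cg$ by (\ref{growth}).

The bound on $\chi(u)$ and Lemma~\ref{lem4}(ii) give $w(x)/u(x)=1+O(\delta)$ at the support points in the clusters.  Also, $u$ and $w$ are within $C\delta$ in total variation.  So the probability of each outcome in the second event changes by a factor $1+O(\delta)$ between $u$ and $w$.  Therefore
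$$|\ell_j(w)-\ell_j(u)|\leq C(\delta^2+\delta g)\leq C\delta g^{1/2}.$$
But step (c) gives $\ell_j(u)=m\,w(I_j)$.  This proves (\ref{flat}).

Now let $\hat{x}\in I_j$ be the point chosen in iteration $t+1$, and put $w'=w^{(t+2)}$.  If $w'$ has a support point $x\neq\hat{x}$ in $I_j$, then $x\in\supp w$.  In this case Lemma~\ref{lem4}(ii), (\ref{near}) and (\ref{flat}) give $f(\hat{x})-m\leq C\delta g^{1/2}$.  Otherwise $w'(\hat{x})\geq c$.  By (\ref{taylor}) and Lemma~\ref{lem4}(i), we have $\int(f-m)\dd w'\leq C\delta^2$.  The points other than $\hat{x}$ contribute at least $-C\delta g^{1/2}$ to this integral, by (\ref{flat}) and (P1).  So the same bound on $f(\hat{x})-m$ holds.

By concavity and (P3),
$$g-\delta^2\leq g(w)\leq\max_{\X}f-m\leq C\delta g^{1/2}+Ch^2.$$
Hence $g\leq C(\delta^2+h^2)$, where we may take $C>1$.  This says that
$$g\left(w^{(t+2)}\right)-Ch^2\leq(1-1/C)\left(g\left(w^{(t)}\right)-Ch^2\right),$$
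and the theorem follows.
\end{proof}

\section{A Lower Bound for Algorithm~I}
This section proves Theorem~\ref{thm3}.  In the model (\ref{ex}), put $e=\int b\dd w$, and let $\bar{e}$ consist of its first two coordinates.  The first two coordinates of $b(-1),b(0),b(1)$ are
$$\beta_1=\tau(-2,1)^\top,\qquad\beta_2=\tau(1,-1)^\top,\qquad\beta_3=\tau(1,0)^\top,$$
and $b'(0)=\tau(3/2,1/2,1)^\top$.  By (\ref{taylor}), $g(w)$ is bounded above and below by constant multiples of $1-\int a\dd w+|e|^2$.

Let $\xi\neq0$ be small and let $g(w)\leq K_1\xi^2$.  Expanding $1/M(w,\theta)$ gives
\begin{equation}
\label{lin}
d(y,w)=a(y)-b(y)^\top e+O(\xi^2),
\end{equation}
where the remainder is measured in $C^2(\X)$.  Suppose also that $w$ is supported on $\{-1,\xi,1\}$.  Then its weights are $1/3+O(\xi)$, and the sensitivities at these points are $1-\beta_i^\top\bar{e}+O(\xi^2)$, $i=1,2,3$.  The maximum of $d(\cdot,w)$ on the middle cluster is also $1-\beta_2^\top\bar{e}+O(\xi^2)$.

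A step that stays on these three points changes the weights by $O(\xi)$, so it empties none of them.  By the first-order conditions, the steps act on $\bar{e}$ as follows, up to an error $O(\xi^2)$ that depends only on $K_1$.
\begin{itemize}
\item Step (a) with $\hat{x}=-1$ projects onto the line orthogonal to $\beta_1$, spanned by $(1,2)^\top$.  With $\hat{x}=1$ it projects onto the line spanned by $(0,1)^\top$.
\item The exchange of $-1$ and $\xi$ projects onto the line orthogonal to $\beta_1-\beta_2$, spanned by $(2,3)^\top$.  The exchange of $\xi$ and $1$ projects onto the line spanned by $(1,0)^\top$.
\item Step (c) multiplies by
$$T=I-\frac13\sum_i\beta_i\beta_i^\top=\begin{pmatrix}1-2\tau^2&\tau^2\\ \tau^2&1-2\tau^2/3\end{pmatrix}.$$
\end{itemize}
The vectors $T(1,0)^\top$, $(3,1)^\top$ and $T(3,1)^\top$ lie in the interior of the double cone
$$\mathcal{K}=\left\{(\sigma,\lambda\sigma)^\top:\ \sigma\in\mathbb{R},\ \tau^2\leq\lambda\leq1/2\right\}.$$
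Say that $w$ has {\it type} $\xi$ if it is supported on $\{-1,\xi,1\}$, $g(w)\leq K_1\xi^2$, and $\bar{e}$ is within $K_2\xi^2$ of $\mathcal{K}$.

The constants are chosen as follows.  There is an absolute constant $C_0$ such that $g(w)\leq C_0\xi^2$ for every design on $\{-1,\xi,1\}$ with $|e|\leq|\xi|$.  Put $K_1=144C_0/\tau^4$.  Then take $K_2$ so large that the exchange of $\xi$ and $1$, followed by step (c), always yields type $\xi$ when $g(w)\leq K_1\xi^2$.  In particular, an iteration with $\hat{x}=\pm1$ preserves the type.

\begin{lemma}
\label{lem5}
There is a constant $K_3$ such that the following holds for both versions of Algorithm~I.  Let $|\xi|$ be sufficiently small, let $h\leq\xi^2$, and let $w^{(t)}$ have type $\xi$.
\begin{description}
\item[(i)] If $|\bar{e}|\geq K_3\xi^2$, then $\hat{x}=\pm1$, and the iteration multiplies $|\bar{e}|$ by at least $c$.
\item[(ii)] If $\hat{x}\neq\pm1$, then $\tau^2/12\leq|\hat{x}/\xi|\leq\tau^2/3$, and $w^{(t+1)}$ has type $\hat{x}$ with $|\bar{e}|\geq c|\hat{x}|$.
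\end{description}
\end{lemma}

\begin{proof}
(i)  For $\bar{e}=(\sigma,\lambda\sigma)^\top\in\mathcal{K}$, the three numbers $-\beta_i^\top\bar{e}$ are
$$\tau\sigma(2-\lambda),\qquad\tau\sigma(\lambda-1),\qquad-\tau\sigma.$$
The largest is the first if $\sigma>0$ and the third if $\sigma<0$, by a margin of at least $\tau^3|\sigma|$.  The three successive projections then send $\bar{e}$ to
$$\left(16(1+2\lambda)\sigma/65,\ 0\right)^\top\quad\text{or}\quad\left(6\lambda\sigma/13,\ 0\right)^\top,$$
respectively.  Both have length at least $c|\sigma|$, and $T$ is invertible.  For large $K_3$, the errors $O(\xi^2)$ affect neither conclusion.

(ii)  Here $\hat{x}$ lies in the middle cluster, and $\bar{e}=O(\xi^2)$ by (i).  The third coordinate of $e$ is $\tau\xi/3+O(\xi^2)$.  By (\ref{lin}), the derivative of the sensitivity function is $-2y-\tau^2\xi/3+O(\xi^2)$ for $y=O(\xi)$.  Since $h\leq\xi^2$, we get
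$$\hat{x}=-\tau^2\xi/6+O(\xi^2).$$
This gives the bounds on $|\hat{x}/\xi|$.  As $|e|\leq|\xi|$, it also shows that all later designs have $g\leq K_1\hat{x}^2$.

The sensitivities at $-1,\xi,\hat{x},1$ are all $1+O(\xi^2)$.  By the lower bound in (\ref{taylor}), step (a) therefore gives $\hat{x}$ a weight that is $O(\xi^2)$, and the exchange involving $-1$ moves mass $O(\xi^2)$.  The weight from step (a) is positive, because the sensitivity is larger at $\hat{x}$ than at $\xi$.  So in both versions the next exchange is between $\xi$ and $\hat{x}$.  When mass $\mu$ has been moved from $\xi$ to $\hat{x}$, the derivative of (\ref{lin}) gives
$$d(\hat{x},w)-d(\xi,w)=(\hat{x}-\xi)^2\left(1-\mu|b'(0)|^2\right)+O(|\xi|^3).$$
This is positive, since $|b'(0)|^2=7\tau^2/2<1$.  Hence $\xi$ is emptied, after which
$$\bar{e}=\tfrac16\tau(\hat{x}-\xi)(3,1)^\top+O(\xi^2).$$

The last exchange is between $\hat{x}$ and $1$, except in the fixed-list version with $\xi>0$.  Together with step (c) it yields type $\hat{x}$, with $\bar{e}=\tfrac12\tau(\hat{x}-\xi)T(1,0)^\top+O(\xi^2)$.  In the exceptional case the last exchange is between the empty point $\xi$ and $1$.  It moves nothing, because
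$$d(1,w)-d(\xi,w)=\tau^2(\xi-\hat{x})/6+O(\xi^2)>0.$$
Step (c) then gives $\bar{e}=\tfrac16\tau(\hat{x}-\xi)T(3,1)^\top+O(\xi^2)$, which lies in $\mathcal{K}$ for small $\xi$.  In both cases $|\bar{e}|\geq c|\hat{x}|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\xi$ be the middle point of the starting design.  Then $e=\xi b'(0)/3+O(\xi^2)$.  For small $\xi_0$ the design therefore has type $\xi$, with $|\bar{e}|\geq c|\xi|$.

Since $h\leq2\epsilon$, Lemma~\ref{lem5} applies as long as $|\xi|\geq\epsilon^{1/3}$.  By part (i), each type $\xi$ persists until $|\bar{e}|$ has fallen from $c|\xi|$ to $K_3\xi^2$.  For small $\xi$ this takes at least $c\log(1/|\xi|)$ iterations.  By part (ii), the run cannot reach $|\xi|<\epsilon^{1/3}$ without passing through at least $c\log(1/\epsilon)$ types with $\epsilon^{1/3}\leq|\xi|\leq\epsilon^{1/4}$.

Thus $g(w^{(t)})\geq c\epsilon^{2/3}>\epsilon$ for at least $c\log^2(1/\epsilon)$ iterations.  Since $n$ is even, $\phi_n^*=\phi^*$.  Hence none of these iterates satisfies (\ref{stop}).
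\end{proof}

\section{Convergence Rate of Algorithm~II}
This section proves Theorem~\ref{thm4}.  Fix $t\geq t_0$, put $f=d(\cdot,w^{(t)})$, and let $\hat{z}_j$ be as in (P3).

We first locate the peaks, taking $\epsilon_0$ and $h$ small.  By (\ref{growth}), $\chi=\chi(w^{(t)})$ is then small.  So every peak lies within $\rho/2$ of some $z_j$, and its sensitivity exceeds all values of $f$ outside the clusters by at least $c$.  Conversely, the best grid point of $I_j$ has $f\geq m-C\chi^{1/2}\geq m-\chi^{1/4}$, and so it is a peak.  Hence each point of $I_j$ has its nearest peak in $I_j$.

By (P2), a peak $y\in I_j$ lies on the same faces as $z_j$, and the free partial derivatives of $f$ at $y$ are $O(h)$.  Therefore
\begin{equation}
\label{peak}
|y-\hat{z}_j|\leq Ch,\qquad f(y)\geq f(\hat{z}_j)-Ch^2.
\end{equation}
Together with (P3), this shows that every $x\in\X$ and its nearest peak $y$ satisfy
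\begin{equation}
\label{drop}
f(y)-f(x)\geq c|y-x|^2-Ch^2.
\end{equation}

Lemma~\ref{lem6} replaces Lemma~\ref{lem4}(i).  It needs no bound on the number of support points.

\begin{lemma}
\label{lem6}
Every design $u$ visited in iteration $t$ of Algorithm~II satisfies $\|M(u)-M(w^{(t)})\|\leq CG_t^{1/2}$.
\end{lemma}

\begin{proof}
Let the $k$th exchange start from the design $u_k$ and move mass $\mu_k\geq0$ between the point $x_k$ and the peak $y_k$.  Each $x_k$ takes part in only one exchange, so $\sum_k\mu_k\leq2$.  Put
$$\Delta_k=|y_k-x_k|,\qquad D_k=\|M(u_k)-M(w^{(t)})\|.$$
Then $D_{k+1}\leq D_k+C\mu_k\Delta_k$, and $D_1\leq CG_t^{1/2}$ by Lemma~\ref{lem1}.  For a large constant $K$, we divide the exchanges into three kinds.

First, suppose $\Delta_k\geq K\max(h,D_k)$.  By (\ref{drop}) and (\ref{lip}), $d(y_k,u_k)-d(x_k,u_k)\geq c\Delta_k^2$.  So the mass moves toward $y_k$.  By (\ref{taylor}), moving only $\alpha\mu_k$, with $\alpha\leq1/2$, would gain at least $(c\alpha-C\alpha^2)\mu_k\Delta_k^2$.  The exchange thus gains at least $c\mu_k\Delta_k^2$.  By the Cauchy--Schwarz inequality, the sum of $\mu_k\Delta_k$ over exchanges of this kind is at most $CG_t^{1/2}$.

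Second, suppose $\Delta_k<Kh$.  By (\ref{peak}), $x_k$ is a grid point within $Ch$ of some $\hat{z}_j$.  So there are at most $C$ such exchanges.  Each increases $D_k$ by at most $CG_t^{1/2}$, by Lemma~\ref{lem1}.

Each remaining exchange has $\Delta_k<KD_k$, and hence $D_{k+1}\leq(1+C\mu_k)D_k$.  Combining the three kinds gives
$$\max_kD_k\leq CG_t^{1/2}\exp\Big(C\sum_k\mu_k\Big)\leq CG_t^{1/2}.$$
Step (c) is covered by Lemma~\ref{lem1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Put $w=w^{(t+1)}$, $g=g(w^{(t)})$ and $\delta=G_t^{1/2}$.  Let $x\in I_j$ be a support point of $w$.  If $x$ is a peak, put $y=x$.  Otherwise let $y$ be the peak with which it was exchanged.  Since $x$ kept positive weight, Lemma~\ref{lem6} and (\ref{lip}) give
\begin{equation}
\label{star}
f(y)-f(x)\leq C\delta|y-x|.
\end{equation}
With (\ref{drop}) this yields $|y-x|\leq C(\delta+h)$.  By (\ref{peak}) we then have
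$$0\leq f(\hat{z}_j)-f(x)\leq C(\delta^2+h^2).$$

Put $\eta_j=f(\hat{z}_j)-m$.  Since $\chi(w)\leq C\delta^2$, some such $x$ has $|f(x)-m|\leq C\delta$, so $|\eta_j|\leq C(\delta+h^2)$.  Moreover, $\int(f-m)\dd w\leq C\delta^2$ by (\ref{taylor}), and the weight of $w$ outside the clusters is at most $C\delta^2$.  Hence $\sum_jw(I_j)\eta_j\leq C(\delta^2+h^2)$.  Concavity and (\ref{growth}) now give
$$g\leq\int(f-m)\dd w^*\leq\sum_jw^*(z_j)\eta_j\leq C(\delta^2+h^2)+Cg^{1/2}(\delta+h^2).$$
Thus $g\leq C(G_t+h^2)$, and the first claim follows as at the end of the proof of Theorem~\ref{thm2}.

Now let $p=1$ and assume Condition~B.  By (P2), each peak in $I_j$ maximizes $f$ on $\X_n\cap I_j$.  By (\ref{star}), Lemma~\ref{lem3} and Lemma~\ref{lem6}, the design $w$ satisfies the hypotheses of Lemma~\ref{lem2}, with $Y=\X_n$ and with $C\delta$ in place of $\delta$.  Therefore $\phi_n^*-\phi(w^{(t+1)})\leq CG_t$, which is the geometric rate.  Finally, Lemma~\ref{lem1} gives $\max_{\X_n}f-m\leq CG_t^{1/2}\leq Ce^{-ct}$.
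\end{proof}

{\bf Remark 1.}  Theorems~\ref{thm1} and \ref{thm4} remain valid with the overrelaxed step of Dette et al.\ (2008).  Its multiplier is $(d(x,w)-\alpha)/(m-\alpha)$, where we take $0\leq2\alpha\leq\kappa\min_{\supp w}d(\cdot,w)$ for a fixed $\kappa<1$.  On the relevant range, $u\log(u-\alpha)$ has second derivative at least $(1-\kappa)/u$.  So Lemma~\ref{lem1} still holds, with constants depending on $\kappa$.

{\bf Remark 2.}  With $m=1$ and a finite prior, maximizing $\phi$ is the problem of estimating a mixing distribution by maximum likelihood (Lindsay 1983).  The theorems apply to that problem under the same conditions.

{\bf Remark 3.}  Two questions are left open.  We do not know the best exponent in Theorem~\ref{thm1} when $s\geq2$.  Nor have we proved Theorems~\ref{thm1} and \ref{thm2} for the fixed-list version.  There an emptied point can be refilled from its right, and the proof of Lemma~\ref{lem4} does not apply.

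\end{document}
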